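# The Fractional-Momentum SPIDER algorithm: optimal complexity bounds for implicitly preconditioned finite sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** 3P-SPIDER finds an $\epsilon$-stationary point of a nonconvex sum of $n$ terms with $O(\sqrt n/\epsilon)$ evaluations of preconditioned gradients. We determine how far this bound can be improved when the Jacobians are Lipschitz and the preconditioner is implicit, as in the EM algorithm. For $\epsilon\lesssim n^{-2}$, the optimal number of evaluations is, up to a logarithmic factor,
$$
n^{1-\frac1{2\nu}}\,\epsilon^{-\frac34-\frac1{4\nu}},\qquad \nu=1+\tfrac4\pi\arctan\kappa^{-1/2},
$$
where $\kappa$ is the ratio of the spectral bounds on the preconditioner. The upper bound is attained by a new algorithm, FM-SPIDER. The lower bound holds for all randomized algorithms, even when every term of the sum has the same Lipschitz constant. It is new even without preconditioning, where it raises the known factor $n^{1/2}$ to the optimal $n^{3/4}$.

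**Keywords:** Finite sum optimization, Variance reduction, Implicit preconditioning, Oracle complexity, Expectation Maximization.

## 1. Introduction

Let $W:\mathbb R^q\to\mathbb R$ be smooth and possibly nonconvex. Suppose that it is accessed through functions $h_1,\dots,h_n$ such that
$$
h(s)\overset{\rm def}=\frac1n\sum_{i=1}^n h_i(s)=-B(s)^{-1}\nabla W(s). \tag{1}
$$
The matrix $B(s)$ is unknown, and its spectrum lies in $[v_{\min},v_{\max}]$. The goal is to find a point with $\|h(s)\|^2\le\epsilon$ using few evaluations of the $h_i$.

This is the implicit preconditioning setting of Fort and Moulines [1], motivated by Expectation Maximization (EM), here with exact evaluations and no regularizer. Their algorithm 3P-SPIDER builds on SPIDER [4] and needs $O(\sqrt n/\epsilon)$ evaluations; see also [2, 3]. In these bounds, the ratio $\kappa=v_{\max}/v_{\min}$ affects only constants. Statistical models usually have more derivatives than these analyses use. What is the optimal cost for such models, and does the hidden preconditioner still affect only constants?

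Part of the answer is known when $\kappa=1$ and the $h_i$ are gradients. With a Lipschitz Hessian, FastCubic [5] needs $\tilde O(n^{3/4}\epsilon^{-7/8})$ oracle calls for $\epsilon\lesssim n^{-2}$. The exponent of $\epsilon$ is optimal [6]. Zhou [7] proved that $n^{3/4}$ is optimal under a mean-square Lipschitz condition. When each term is Lipschitz, as in [1], the lower bound in [7] is $\Omega(n^{1/2}\epsilon^{-7/8})$, and the gap is left open.

For $\kappa>1$, we know of no published improvement on $\sqrt n/\epsilon$ for this class. On linear problems, variable preconditioners [8], non-real spectra [9] and relative gradient errors [10] are known to obstruct acceleration.

This paper determines the complexity jointly in $n$, $\epsilon$ and $\kappa$. For $\epsilon\lesssim n^{-2}$, it takes the following values, up to logarithms.

| $\kappa=1$ | $\kappa=3$ | limit $\kappa\to\infty$ |
|---|---|---|
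| $n^{3/4}\epsilon^{-7/8}$ | $n^{7/10}\epsilon^{-9/10}$ | $n^{1/2}\epsilon^{-1}$ |

The dependence on $n$ comes from two constructions. For the upper bound, the SPIDER control variate is run in a moving frame, so that momentum adds no variance. For the lower bound, coordinates are indexed by words on $n$ letters, and an algorithm can reach only the subsequences of the indices it has queried.

**Notations.** Norms are Euclidean for vectors and operator norms for matrices. The Jacobian of $h$ is $Dh$, and $z^*$ is the conjugate transpose of $z$. We set $\eta=\sqrt\epsilon$. The positive constants $c,C$ depend only on $v_{\min},v_{\max}$ and may change from line to line.

## 2. The FM-SPIDER algorithm

The first two assumptions correspond to those of [1]. The third is the additional smoothness.

**A1.** $\nabla W$ is $L$-Lipschitz on $\mathbb R^q$, and $W(s_{\rm init})-\inf W\le\Delta$.

**A2.** Equation (1) holds, where $B(s)$ is symmetric with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$. Each $h_i$ is $L_i$-Lipschitz, and $n^{-1}\sum_iL_i^2\le L^2$.

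**A3.** $\nabla^2W$ and $Dh$ exist and are $\rho$-Lipschitz.

Only the local variation of $B$ matters for the algorithm. Say that $B$ has *oscillation* $\delta\in[0,1)$ if, for every $s$, there is a symmetric $P$ with spectrum in $[v_{\min},v_{\max}]$ such that
$$
(1-\delta)P\preceq B(s')\preceq(1+\delta)P\qquad\text{for }\|s'-s\|\le\sqrt{\eta/\rho}. \tag{2}
$$
Under A2, this always holds with $P=\frac12(v_{\min}+v_{\max})I$ and $\delta=\delta_\kappa\overset{\rm def}=(\kappa-1)/(\kappa+1)$.

Choose $\mu\in(0,1)$ such that $\sigma\overset{\rm def}=\cos(\pi\mu/2)-\delta>0$. Define positive weights $a_i$ by $(1-w)^{-\mu}=\sum_{i\ge0}a_iw^i$. Then $a_0=1$ and
$$
A_t\overset{\rm def}=\sum_{i=0}^ta_i=\prod_{i=1}^t(1+\mu/i)\ge(t+1)^\mu .
$$
For a small constant $\theta\le1/8$, set
$$
k=\lceil\sqrt n\rceil,\quad R=\theta^2\sigma^2\sqrt{\frac\eta\rho},\quad
\gamma=\min\Big(\frac{\theta\sigma}L,\frac R{k\eta}\Big),\quad
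K=\Big\lceil\Big(\frac R{\gamma k\eta}\Big)^{\frac1{1+\mu}}\Big\rceil .
$$

The algorithm is a succession of *runs*, the first starting at $s_0=s_{\rm init}$. To *restart from* $s$ is to end the current run and begin a new one with $s_0=s$.

**Algorithm 1: one run of Fractional-Momentum SPIDER (FM-SPIDER).**

1. If $\gamma\|h(s_0)\|>R/2$, restart from $s_0+\gamma h(s_0)$. Otherwise set $\ell=0$.
2. For $t=0,\dots,K-1$ (outer loops):
   - Set $u_t=\gamma\sum_{i<t}a_{t-i}F_i$.
   - For $j=tk,\dots,tk+k-1$ (inner loops):
     - Set $y_j=s_j+u_t/2$.
     - If $j=tk$, set $\mathsf S_j=h(y_j)$ and $D_t=h(y_j+u_t)-h(y_j)$. Otherwise draw a batch $\mathcal B_j$ of $k$ independent uniform indices, and set
     $$\mathsf S_j=\mathsf S_{j-1}+D_t+\frac1k\sum_{i\in\mathcal B_j}\big(h_i(y_j)-h_i(y_{j-1}+u_t)\big).$$
     - Let $d_j$ be the projection of $\gamma\mathsf S_j$ on the centered ball of radius $R$. Set $s_{j+1}=s_j+u_t+d_j$ and $m_j=(s_j+s_{j+1})/2$.
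     - Add $\|u_t\|+\|d_j\|$ to $\ell$. If $\ell\ge R$, restart from $s_{j+1}$.
   - Let $\bar m_t$ be the mean of these $k$ midpoints. Set $F_t=h(\bar m_t)$ and $V_t=u_t+\gamma F_t$.
   - If $\|V_t\|\le\gamma A_t\eta/2$, stop and return $\hat s_t=A_t^{-1}\sum_{i\le t}a_{t-i}\bar m_i$.
3. Restart from $s_{kK}$.

The limit $\mu=0$ has no momentum, and the limit $\mu=1$ has undamped momentum. The two points compared within a batch differ by $d_{j-1}$ only. The effect of the drift $u_t$ is carried by $D_t$, which involves no sampling.

The restart rule and the averaged output are adapted from Li and Lin [11]. Momentum is updated once per outer loop, as in Katyusha X [12]. The weights $a_i$ are those of discrete fractional integration [13].

## 3. Complexity bounds and optimality

Define
$$
\mathsf T=\frac{\Delta\sqrt\rho}{\epsilon^{3/4}},\qquad
\mathsf X=\frac{L}{\sqrt{n\rho}\,\epsilon^{1/4}},\qquad
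\nu(\delta)=1+\frac2\pi\arccos\delta .
$$
We write $\nu=\nu(\delta_\kappa)=1+\frac4\pi\arctan\kappa^{-1/2}\in(1,2]$. In this notation, the bound of 3P-SPIDER is of order $\sqrt nL\Delta/\epsilon=n\mathsf T\mathsf X$.

**Theorem 1.** *Assume A1–A3 and (2). There is a choice of $\theta$, depending only on $v_{\min},v_{\max}$, for which FM-SPIDER stops almost surely and returns a point with $\|h\|^2\le\epsilon$. The expected number of evaluations of the $h_i$ is at most*
$$
Cn\,(1+\sigma^{-3}\mathsf T)\,(1+\mathsf X)^{1/(1+\mu)} .
$$

For $\mathsf X\ge e^2$, take $\mu=(\nu(\delta)-1)(1-1/\log\mathsf X)$. Concavity of the cosine gives $\sigma\ge(1-\delta)/\log\mathsf X$. Also $1/(1+\mu)\le1/\nu(\delta)+1/\log\mathsf X$. The bound becomes
$$
C(1-\delta)^{-3}\,n(1+\mathsf T)\,\mathsf X^{1/\nu(\delta)}\log^3\mathsf X. \tag{3}
$$

In the next theorem, a *call* chooses any pair $(i,s)$, adaptively and at random, and receives $h_i(s)$.

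**Theorem 2.** *Let $\mathsf T,\mathsf X\ge C$. There is a dimension $q$ with the following property. For every randomized algorithm making at most $c\,n\mathsf T\mathsf X^{1/\nu}$ calls, there is an instance of A1–A3, with $L_i\le L$ for all $i$, on which the output satisfies $\|h\|^2>4\epsilon$ with probability at least $9/10$.*

*This remains true if each call also returns $W(s)$ and a product $Dh_i(s)u$ for a chosen $u$. When $\kappa=1$, every $h_i$ is a gradient, and the value of its potential may be returned as well.*

In particular, Theorem 2 also excludes the guarantee $\mathbb E\|h\|^2\le\epsilon$ used in [1].

Let $\mathcal K^\star$ be the least number of calls that suffices, in every dimension, to reach $\|h\|^2\le\epsilon$ with probability $2/3$ under A1–A3. Theorem 2, bound (3) and Markov's inequality give the main result.

**Corollary 3.** *If $\mathsf T,\mathsf X\ge C$, then*
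$$
c\,n\mathsf T\mathsf X^{1/\nu}\le\mathcal K^\star\le C\,n\mathsf T\mathsf X^{1/\nu}\log^3\mathsf X .
$$

For fixed $L,\rho,\Delta$, the condition $\mathsf X\ge C$ reads $\epsilon\lesssim n^{-2}$, and $n\mathsf T\mathsf X^{1/\nu}$ is the rate in the abstract. For $\kappa=1$, Theorem 2 applies to the individually smooth class and the oracle of [7], and closes the gap of $n^{1/4}$ left there.

The threshold $\mathsf X\asymp1$ is where 3P-SPIDER stops being optimal. Indeed, decreasing $\rho$ shrinks the class and increases $\mathsf X$ without changing $\mathsf T\mathsf X$. For $\mathsf X\le C$ and $\mathsf T\mathsf X\ge C^2$, Theorem 2 therefore gives $\mathcal K^\star\ge c\,n\mathsf T\mathsf X$, in agreement with [7, Theorem 5].

We do not know whether the factor $\log^3\mathsf X$ can be removed. The dimension in Theorem 2 can be exponentially large, so the theorem does not settle the complexity in low dimension.

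## 4. Application: EM in the expectation space

For EM in a curved exponential family, $s$ is a vector of sufficient statistics, and the M-step maps $s$ to a parameter. The vector $h_i(s)+s$ is the conditional expectation of the statistic of example $i$ under this parameter. The function $W$ is the penalized negative log-likelihood, and $B(s)$ is the Jacobian of the natural parameter with respect to $s$ [3]. In smooth models $B$ is therefore regular, which removes the effect of $\kappa$ on the exponents.

**Corollary 4.** *Assume A1–A3 and $\|B(s)-B(s')\|\le H\|s-s'\|^\beta$ for some $\beta>0$. Fix all constants other than $n$ and $\epsilon$. For small $\epsilon$ with $\mathsf X\ge e^2$, FM-SPIDER needs $O(n^{3/4}\epsilon^{-7/8}\log^3(1/\epsilon))$ evaluations in expectation.*

*Proof.* Condition (2) holds with $P=B(s)$ and $\delta=H(\eta/\rho)^{\beta/2}/v_{\min}$. We have $1/\nu(\delta)\le1/2+\delta$, and $\delta\log\mathsf X\to0$ as $\epsilon\to0$. Apply (3). ∎

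The algorithm evaluates neither $B$ nor the likelihood. It extrapolates, which is why the assumptions are made on all of $\mathbb R^q$.

## 5. Proof of Theorem 1

Until $\theta$ is fixed in Step 5, the constants $c,C$ do not depend on it.

### 5.1. Two lemmas

The first lemma replaces $B$ locally by a constant matrix, which need not be symmetric. Its proof uses Douglas' factorization argument [14].

**Lemma 5.** *Let $s_\star\in\mathbb R^q$ and $0<R'\le\sqrt{\eta/\rho}$. There is a real matrix $\Gamma$ with $\|\Gamma\|\le C$ such that*
$$
\operatorname{Re}\big(e^{\mathrm i\phi}z^*\Gamma z\big)\ge c\sigma\|z\|^2\qquad(z\in\mathbb C^q,\ |\phi|\le\pi\mu/2), \tag{4}
$$
*and, for $\|s-s_\star\|\le R'$,*
$$
\|\nabla W(s)+\Gamma h(s)\|\le C\Big(\frac{\rho R'^2}{\sqrt\sigma}+\|h(s_\star)\|\frac{\|s-s_\star\|}{R'}\Big). \tag{5}
$$

*Proof.* Take $P$ from (2) at $s_\star$. Put $f=P^{1/2}h$ and $r=P^{-1/2}\nabla W+f$. On the ball, $\|r\|\le\delta\|f\|$.

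Let $\bar f(x)=f_0+f_1x$ and $\bar r(x)=r_0+r_1x$ be the first-order expansions in $x=s-s_\star$. By A3, $\|\bar r\|\le\delta\|\bar f\|+\zeta$ for $\|x\|\le R'$, where $\zeta=C\rho R'^2$.

Set $\delta_1=\delta+\sigma/2$ and $\zeta_1=\zeta\sqrt{2/\sigma}$. Since $\delta^2/\delta_1^2+\sigma/2\le1$, the Cauchy–Schwarz inequality gives
$$
\psi(x)\overset{\rm def}=\delta_1^2\|\bar f(x)\|^2+\zeta_1^2-\|\bar r(x)\|^2\ge0\qquad(\|x\|\le R').
$$
As $\psi$ is quadratic, for $\|x\|=R'$ and $t\ge1$,
$$
\psi(tx)=\tfrac{t(t+1)}2\psi(x)+\tfrac{t(t-1)}2\psi(-x)+(1-t^2)\psi(0)\ge-t^2\psi(0).
$$
Hence $\psi(x)+\lambda^2\|x\|^2\ge0$ everywhere, with $\lambda=\sqrt{\psi(0)}/R'\le(\|f_0\|+\zeta_1)/R'$. By homogenization, for all $(t,x)\in\mathbb R\times\mathbb R^q$,
$$
\|tr_0+r_1x\|\le\big\|\big(\delta_1(tf_0+f_1x),\ \zeta_1t,\ \lambda x\big)\big\| .
$$
The linear map sending the vector on the right to the vector on the left is thus a well-defined contraction on a subspace. Extend it by zero on the orthogonal complement. Taking $t=1$ gives a matrix $E$ with $\|E\|\le\delta_1$ and
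$$
\|\bar r(x)-E\bar f(x)\|\le\zeta_1+\lambda\|x\|.
$$
The matrix $\Gamma=P^{1/2}(I-E)P^{1/2}$ therefore satisfies (5). It satisfies (4) because $\cos\phi-\delta_1\ge\sigma/2$. ∎

The second lemma is a passivity estimate in the frequency domain. Write $t(j)=\lfloor j/k\rfloor$.

**Lemma 6.** *Let $f_0,\dots,f_{kK'-1}\in\mathbb R^q$, and let $F_t$ be the mean of the $f_j$ with $t(j)=t$. Define $u_t,V_t$ from the $F_t$ as in Algorithm 1. If $\Gamma$ satisfies (4), then*
$$
\sum_j\langle\Gamma f_j,u_{t(j)}+\gamma f_j\rangle\ge c\sigma\mathcal D,\qquad
\mathcal D\overset{\rm def}=\gamma\sum_j\|f_j\|^2+\frac k{\gamma K'^\mu}\sum_{t<K'}\|V_t\|^2 .
$$

*Proof.* The left side equals
$$
k\sum_t\langle\Gamma F_t,V_t\rangle+\gamma\sum_j\big\langle\Gamma(f_j-F_{t(j)}),f_j-F_{t(j)}\big\rangle .
$$
By (4), the second term is at least $c\sigma\gamma\sum_j\|f_j-F_{t(j)}\|^2$.

Put $\hat V(w)=\sum_{t<K'}V_tw^t$. The first $K'$ coefficients of $(1-w)^\mu\hat V(w)$ are the $\gamma F_t$. Integrals below are averages over $|w|=1$, where $|\arg(1-w)|\le\pi/2$. Parseval's identity and (4) give
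$$
\gamma\sum_t\langle\Gamma F_t,V_t\rangle=\int\operatorname{Re}\big((1-w)^\mu\hat V^*\Gamma\hat V\big)\ge c\sigma\mathcal E,\qquad
\mathcal E=\int|1-w|^\mu\|\hat V\|^2 .
$$
Since $|1-w|^\mu\le2$, we have $\gamma^2\sum_t\|F_t\|^2\le2\mathcal E$.

Finally, $\|\hat V\|^2\le K'\sum_t\|V_t\|^2$, so the arc $|\arg w|\le\pi/(2K')$ carries at most half of $\int\|\hat V\|^2$. Outside this arc, $|1-w|\ge1/K'$. Thus $\sum_t\|V_t\|^2\le2K'^\mu\mathcal E$. Combining these bounds proves the lemma. ∎

### 5.2. Analysis of a run

We condition on the starting point of the run. Note that $\tau\overset{\rm def}=\gamma kK^{1+\mu}\in[R/\eta,4R/\eta]$.

If the run restarts at line 1 and $\theta\le v_{\min}$, then A1 and A2 show that $W$ decreases by at least $\gamma v_{\min}\|h(s_0)\|^2/2\ge cR\eta$. Otherwise, let $N$ be the number of steps, $K'$ the number of outer loops started, and $\ell$ the final value of the counter.

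**Step 1: localization.** Let $\mathbb B$ be the closed ball of radius $4R$ around $s_0$. Since $\gamma L\le1/8$, we have $\gamma\|h\|\le R$ on $\mathbb B$.

Write $(1-w)^\mu=1-\sum_{i\ge1}b_iw^i$, where $b_i\ge0$ and $\sum_ib_i=1$. Then $u_t=\sum_{i=1}^tb_iV_{t-i}$. Call loop $t$ *complete* if $F_t$ is computed. A complete loop has $\|u_t\|<R$ and $\bar m_t\in\mathbb B$, hence $\|V_t\|\le2R$. It follows that $\|u_t\|\le2R$ in every loop, that $\ell\le4R$, and that all points of the run lie in $\mathbb B$.

By A3, for any convex combination of points $x_i\in\mathbb B$,
$$
\Big\|h\Big(\sum_i\lambda_ix_i\Big)-\sum_i\lambda_ih(x_i)\Big\|\le8\rho R^2. \tag{6}
$$
Every complete loop therefore satisfies
$$
\|h(\hat s_t)\|\le\|V_t\|/(\gamma A_t)+8\rho R^2. \tag{7}
$$
In particular, a returned point has $\|h\|\le\eta$.

**Step 2: lower bounds on the dissipation.** In a complete loop $t$, set
$$
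f_j=h(m_j)+F_t-\frac1k\sum_{j':\,t(j')=t}h(m_{j'}).
$$
In an incomplete last loop, set $f_j=h(m_j)$ for $j<N$ and $f_j=0$ for $j\ge N$. By (6), $\|f_j-h(m_j)\|\le8\rho R^2$ for $j<N$. Lemma 6 applies to this sequence, and its $u_t$ are those of the algorithm. Put
$$
\mathcal N=\gamma^{-1}\sum_{j<N}\|d_j-\gamma f_j\|^2,\qquad \mathcal Q=\mathcal D+\mathcal N,\qquad\tau'=\gamma NK'^\mu\le\tau .
$$
Since $u_t=V_t-\gamma F_t$, we have $\sum_{j<N}\|u_{t(j)}\|^2\le2\gamma K'^\mu\mathcal D$. The definition of $\mathcal N$ and the Cauchy–Schwarz inequality then give
$$
\sum_{j<N}\|d_j\|^2\le2\gamma\mathcal Q,\qquad\ell^2\le8\tau'\mathcal Q. \tag{8}
$$
Moreover, if $\|V_t\|\ge\gamma A_t\beta$ for all $t<K''$, where $\beta\ge0$ and $K'/2\le K''\le K'$, then $A_t\ge(t+1)^\mu$ gives
$$
\mathcal D\ge\gamma kK'^{1+\mu}\beta^2/24. \tag{9}
$$

We draw two consequences. First,
$$
\mathcal Q\ge R\eta/96\quad\text{if the run ends with a restart}. \tag{10}
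$$
If $\ell\ge R$, this follows from (8). Otherwise all $K$ stopping tests failed, and (9) applies with $\beta=\eta/2$.

Second, let $s_\star$ minimize $\|h\|$ on $\mathbb B$, and put $h_\star=\|h(s_\star)\|$. Then
$$
h_\star\le\sqrt{24\mathcal D/\tau'}+8\rho R^2.
$$
For $K'=1$, this follows from $h_\star\le\|f_j\|+8\rho R^2$ for all $j<N$. For $K'\ge2$, use (7) and (9) with $K''=K'-1$. Together with (8) and $\ell\le4R$, this yields
$$
(\eta+h_\star)\ell\le C(\mathcal Q+R\eta). \tag{11}
$$

**Step 3: descent.** Apply Lemma 5 at $s_\star$ with $R'=8R/(\theta\sigma)$. For $j<N$, it gives
$$
\|\nabla W(m_j)+\Gamma f_j\|\le C\theta\sigma(\eta+h_\star).
$$
The midpoint rule gives
$$
W(s_{j+1})-W(s_j)\le\langle\nabla W(m_j),s_{j+1}-s_j\rangle+\tfrac\rho{24}\|s_{j+1}-s_j\|^3.
$$
Sum over $j$, then use Lemma 6, (11) and Young's inequality:
$$
\begin{aligned}
W(s_N)-W(s_0)&\le-\sum_{j<N}\langle\Gamma f_j,u_{t(j)}+d_j\rangle+C\theta\sigma(\eta+h_\star)\ell\\
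&\le-c\sigma\mathcal D+C\sqrt{\mathcal D\mathcal N}+C\theta\sigma(\mathcal Q+R\eta)\\
&\le-c\sigma\mathcal Q+C\mathcal N/\sigma+C\theta\sigma(\mathcal Q+R\eta).
\end{aligned}\tag{12}
$$

**Step 4: sampling error.** Within loop $t$, the error $\mathsf S_j-h(y_j)$ starts at zero. Its increment at step $j$ has two parts.

- The first is $D_t-h(y_{j-1}+u_t)+h(y_{j-1})$. By A3, its norm is at most $\rho R\|u_t\|$. Since the counter is below $R$ before each step, these parts sum to at most $\rho R^2$ in norm.
- The second is conditionally centered, with conditional variance at most $L^2\|d_{j-1}\|^2/k$.

Let $\mathsf M_j$ be the sum of the centered parts in the current loop, stopped when the run ends. The event $\{j<N\}$ is determined before $\mathcal B_j$ is drawn. Each loop has at most $k$ steps, so orthogonality of martingale increments gives
$$
\mathbb E\sum_{j<N}\|\mathsf M_j\|^2\le L^2\,\mathbb E\sum_{j<N}\|d_j\|^2.
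$$
The projection defining $d_j$ is a contraction that fixes $\gamma h(y_j)$, and $m_j=y_j+d_j/2$. Hence
$$
\|d_j-\gamma f_j\|\le\gamma\big(\|\mathsf M_j\|+9\rho R^2+L\|d_j\|/2\big).
$$
By (8),
$$
\mathbb E\mathcal N\le C\gamma^2L^2\,\mathbb E\mathcal Q+C\tau\rho^2R^4\le C\theta^2\sigma^2(\mathbb E\mathcal Q+R\eta). \tag{13}
$$

**Step 5: counting.** Fix $\theta$ small enough. By (10), (12) and (13), every run satisfies
$$
\mathbb E[W(s_N)-W(s_0)]\le-c\sigma R\eta\,\big(\mathbb P(\text{restart})-\tfrac12\big).
$$
The same bound holds for runs ending at line 1.

Every run except the last ends with a restart. Sum over the first $r$ runs, use A1, and let $r\to\infty$. The expected number of runs is at most
$$
2+C\Delta/(\sigma R\eta)\le2+C\sigma^{-3}\mathsf T.
$$
A run costs at most $n+K(3n+2k^2)\le12nK$ evaluations, and $K\le2(1+\mathsf X)^{1/(1+\mu)}$. ∎

## 6. Proof of Theorem 2

We use a cascade of quadratic blocks separated by gates, with large multiplicities and a random rotation. This architecture is taken from [6, 7]. The operator inside each block is different: it is the shifted Grünwald difference [15], evaluated on the creation operators of the full Fock space [16].

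Notation in this section is independent of Algorithm 1. We write $\delta=\delta_\kappa$ and fix integers $K,T\ge1$.

### 6.1. An operator on words

Words are finite sequences in $\{1,\dots,n\}$. A word counts among its own prefixes, and subsequences need not be contiguous.

**Lemma 7.** *For some $D$, let $\mathbb Y$ have an orthonormal basis $(e_\omega)$ indexed by the words of length at most $D$. There are real matrices $M,M_1,\dots,M_n$ on $\mathbb Y$ and unit vectors $p,a$ such that:*

- *(a) $\operatorname{Re}z^*Mz\ge\|z\|^2$ and $|\operatorname{Im}z^*Mz|\le\delta|z^*Mz|$ for all complex $z$.*
- *(b) $M=n^{-1}\sum_iM_i$, each $M_i-M$ is symmetric, and $\|M_i\|\le C\sqrt nK^\nu$. The vector $M_ie_\omega$ is supported on $\omega i$ and the prefixes of $\omega$.*
- *(c) $Mp$ is a multiple of $e_\emptyset$, and $\langle a,p\rangle\ge1/2$.*
- *(d) If $\Omega$ is the set of subsequences of a word of length at most $nK/200$, the restriction of $a$ to $\Omega$ has norm at most $1/8$.*

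*Proof.* First work in the $\ell^2$ space of all words. Put $J_ie_\omega=e_{\omega i}$ and $J=n^{-1/2}\sum_iJ_i$. Then $J$ is an isometry and $J^\top e_\emptyset=0$. Write $(1-w)^\nu=1+\sum_{j\ge1}g_jw^j$, and set
$$
w_0=2^{-1/(2K)},\qquad\Lambda=\frac{w_0}{(1-w_0)^\nu}\le16K^\nu,\qquad
M_\infty=I-\Lambda\Big(J+\sum_{j\ge1}g_j(J^\top)^{j-1}\Big).
$$

Extend $J$ to a unitary operator $\mathcal U$ on a larger space. Then $M_\infty$ is a compression of the normal operator $I+\Lambda\phi(\mathcal U^*)$, where $\phi(w)=-w^{-1}(1-w)^\nu$. For $0\le t\le2\pi$,
$$
\phi(e^{\mathrm it})=(2\sin(t/2))^\nu\,e^{\mathrm i(\nu/2-1)(t-\pi)} .
$$
These values have modulus at most $4$ and lie in the convex sector of half-angle $\pi(1-\nu/2)=\arcsin\delta$. So $M_\infty$ and its compression $M$ to $\mathbb Y$ satisfy (a), and have norm at most $1+4\Lambda$.

Let $E_i$ be the compression of $\sqrt nJ_i-J$, and put $M_i=M-\Lambda(E_i+E_i^\top)$. The $E_i$ sum to zero. In $M_i$ the term in $J$ cancels, and the only term that lengthens words is $-\Lambda\sqrt nJ_i$. This proves (b).

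The vector $p_\infty=\sum_{j\ge0}w_0^jJ^je_\emptyset$ satisfies $J^\top p_\infty=w_0p_\infty$ and $Jp_\infty=(p_\infty-e_\emptyset)/w_0$. Thus $M_\infty p_\infty=\Lambda e_\emptyset/w_0$. Words of length at least $K$ carry a fraction $w_0^{2K}=1/2$ of its squared norm.

Let $p_D=\Lambda M^{-1}e_\emptyset/w_0$. The vector $M_\infty(p_D-p_\infty)$ is orthogonal to $\mathbb Y$, so (a) gives
$$
\|p_D-p_\infty\|\le(1+4\Lambda)\operatorname{dist}(p_\infty,\mathbb Y)\longrightarrow0\qquad(D\to\infty).
$$
Put $p=p_D/\|p_D\|$. For large $D$, the restriction of $p$ to words of length at least $K$ has norm at least $1/2$. Let $a$ be this restriction, normalized. This proves (c).

The matrix $M$ preserves the vectors whose entries depend only on word length. So $p$ and $a$ are of this form. For $j\ge K$, a word of length $r\le nK/200$ has at most
$$
\binom rj\le(er/j)^j\le n^j/64
$$
subsequences of length $j$. This proves (d). ∎

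The next lemma supplies a potential for the field $y\mapsto-My$.

**Lemma 8.** *There is a symmetric $A\succeq(1-\delta)I$ with $\|AM^{-1}-I\|\le\delta$.*

*Proof.* By duality, the distance from $I$ to $\{AM^{-1}:A=A^\top\}$ is the maximum of $\operatorname{tr}Y$ over matrices $Y=MZ$ of trace norm at most $1$, with $Z$ real and skew-symmetric. Let $(z_j)$ be an orthonormal eigenbasis of $Z$, with eigenvalues $\mathrm i\lambda_j$. By Lemma 7(a),
$$
\operatorname{tr}Y=-\sum_j\lambda_j\operatorname{Im}(z_j^*Mz_j)\le\delta\sum_j|z_j^*Yz_j|\le\delta .
$$
This gives $A$. If $Ax=\lambda x$ with $\|x\|=1$, then $\|\lambda x-Mx\|\le\delta\|Mx\|$. Since $\langle x,Mx\rangle\ge1$, this forces $\lambda>0$, and then $\lambda\ge(1-\delta)\|Mx\|\ge1-\delta$. ∎

### 6.2. The instance

Fix a large integer $m$ and a unit row vector $\mathsf e\in\mathbb R^m$. A point is $s=(z_1,\dots,z_T)$ with $z_t=(x_t,y_t)$. Here $x_t\in\mathbb R^m$ is a row, and $y_t$ is a matrix with one row in $\mathbb R^m$ for each basis word of $\mathbb Y$. Points carry the Frobenius norm.

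Define a symmetric operator $\mathbf A$ and a concave function $\varphi$ by
$$
\langle\mathbf Az,z\rangle=\|x\|^2+\langle A(y-px),y-px\rangle,\qquad
\varphi(z)=\langle a\mathsf e,y\rangle-\tfrac14\sqrt{1+\|y\|^2}.
$$
Then $\mathbf A\succeq\frac{1-\delta}3I$ and $\|\nabla\varphi\|\le5/4$.

Fix smooth, nonnegative, nondecreasing functions $\chi,\vartheta$ with compactly supported derivatives, such that $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\vartheta'=6$ on $[-1,7]$. Write $\xi_t=\langle\mathsf e,x_t\rangle$, $\chi_t=\chi(\varphi(z_t))$ and $\chi_0=1$. Set $s_{\rm init}=0$ and
$$
W(s)=\sum_{t=1}^T\Big(\tfrac12\langle\mathbf Az_t,z_t\rangle-\chi_{t-1}\vartheta(\xi_t)\Big).
$$

Put $Q=MA^{-1}$, so that $\|Q\|\le1/(1-\delta)$. Let $\lambda_t=\vartheta(\xi_{t+1})\chi'(\varphi(z_t))\ge0$ for $t<T$, and $\lambda_T=0$. Define $h_i$ blockwise by
$$
\begin{aligned}
(h_i)_{x_t}&=p^\top A(y_t-px_t)-x_t+\chi_{t-1}\vartheta'(\xi_t)\,\mathsf e,\\
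(h_i)_{y_t}&=-M_iy_t+Mp\,x_t+\lambda_tQ\,\nabla_y\varphi(z_t).
\end{aligned}\tag{14}
$$
The mean field has components $-\nabla_{x_t}W$ and $-Q\nabla_{y_t}W$. By Lemma 8,
$$
\|\nabla W+h\|\le\delta\|h\|.
$$

If $r=-\nabla W-h\ne0$, choose a symmetric orthogonal matrix $H$ mapping $h/\|h\|$ to $r/\|r\|$, and put $B=I+(\|r\|/\|h\|)H$. Otherwise put $B=I$. Then (1) holds, and the spectrum of $B$ lies in $[1-\delta,1+\delta]$.

Each nonquadratic term of $W$ has bounded second and third derivatives. Terms whose indices $t$ have the same parity involve disjoint blocks. Consequently:

- $\nabla W$ and all the $h_i$ are $C\sqrt nK^\nu$-Lipschitz;
- $\nabla^2W$ and all the $Dh_i$ are $C$-Lipschitz;
- $W(0)-\inf W\le CT$, since $\vartheta$ is bounded.

If $\delta=0$, then $A=M$ and every $M_i$ is symmetric, so every $h_i$ is a gradient.

**Lemma 9.** *If $\|h(s)\|\le c_0\overset{\rm def}=(1-\delta)/30$, then $\varphi(z_t)\ge1$ for all $t$.*

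*Proof.* Otherwise take the first $t$ with $\varphi(z_t)<1$, so that $\chi_{t-1}=1$. Let $\bar z=(\mathsf e,p\mathsf e)$. It satisfies $\mathbf A\bar z=(\mathsf e,0)$ and $\langle\mathbf A\bar z,\bar z\rangle=1$. With $\beta=\vartheta'(\xi_t)\ge0$ and $g=\nabla\varphi(z_t)$,
$$
z_t=\beta\bar z+\lambda_t\mathbf A^{-1}g+r,\qquad r=\mathbf A^{-1}\nabla_{z_t}W,\qquad\|r\|\le1/5 .
$$
Lemma 7(c) gives $b\overset{\rm def}=\langle g,\bar z\rangle\ge1/4$ and $\varphi(\beta\bar z)\ge(\beta-1)/4$. By Cauchy–Schwarz, $\langle g,\mathbf A^{-1}g\rangle\ge b^2\ge b/4$. Concavity now yields
$$
1>\varphi(z_t)\ge\varphi(\beta\bar z)+\langle g,z_t-\beta\bar z\rangle\ge(\beta+\lambda_tb-2)/4 .
$$
Thus $0\le\beta+\lambda_tb<6$. But $\xi_t=\langle\mathbf A\bar z,z_t\rangle$ is within $1/5$ of $\beta+\lambda_tb$. So $\xi_t\in[-1,7]$ and $\beta=6$, a contradiction. ∎

### 6.3. Each block costs order $nK$ calls

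Put $N_0=\lceil nK/200\rceil$ and $N=TN_0$. Split any index sequence $i_1,\dots,i_N$ into $T$ consecutive phases of length $N_0$. For a call $r$ in phase $t$, let $\Omega_r$ be the set of subsequences of the indices used earlier in that phase. The following rows are called *open* at call $r$:

- all rows of the blocks before $t$;
- the row $x_t$;
- the rows of $y_t$ indexed by $\Omega_r$.

Let $G\subset\mathbb R^m$ be a subspace on which the projection of $\mathsf e$ has norm at most $1/8$. Let $\mathcal L_r$ be the space of points whose open rows lie in $G+\mathbb R\mathsf e$ and whose other rows lie in $G$. These spaces increase with $r$. Let $\mathcal L_{N+1}$ be the whole space.

**Lemma 10.** *For $r\le N$ and $s,u\in\mathcal L_r$, we have $\|h(s)\|>c_0$, and both $h_{i_r}(s)$ and $Dh_{i_r}(s)u$ lie in $\mathcal L_{r+1}$.*

*Proof.* Let $r$ be in phase $t$, and let $t'\ge t$. Separate the rows of $y_{t'}$ indexed by $\Omega_r$ from the others, which lie in $G$. Lemma 7(d) gives
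$$
\langle a\mathsf e,y_{t'}\rangle\le(\tfrac18+\tfrac18)\|y_{t'}\|.
$$
Hence $\varphi(z_{t'})<0$ and $\chi_{t'}=\lambda_{t'}=0$. Lemma 9 gives the first claim.

Now consider (14). Every row of $h_{i_r}(s)$ lies in $G+\mathbb R\mathsf e$. In a block after $t$, its rows are combinations of the rows of that block, so they lie in $G$. In block $t$, the $y$-component is $-M_{i_r}y_t+Mp\,x_t$. The set $\Omega_r$ contains the empty word and is closed under taking prefixes. By Lemma 7(b) and (c), the rows outside $\Omega_r\cup\{\omega i_r:\omega\in\Omega_r\}$ lie in $G$.

So $h_{i_r}$ maps $\mathcal L_r$ into $\mathcal L_{r+1}$. Differentiating along $\mathcal L_r$ proves the last claim. ∎

### 6.4. Arbitrary algorithms and scaling

Let $U$ be a Haar orthogonal matrix. Give the algorithm the instance $W(U^\top\cdot)$, $Uh_i(U^\top\cdot)$, and fix its random seed. Suppose it makes fewer than $N$ calls, and treat its output as one more call. We use the conditional rotation argument of [6].

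Generate $U$ as the calls arrive. At each moment, $U$ has been exposed on a subspace $\mathcal V$, and is conditionally uniform among the orthogonal maps with that restriction. When a point or direction $s$ is submitted, the component of $U^\top s$ in $\mathcal V$ is determined. The other component has known norm and a uniform direction in $\mathcal V^\perp$. Generate that direction by projecting a fresh standard Gaussian vector on $\mathcal V^\perp$, and add $U^\top s$ to $\mathcal V$. Then expose the images of the unrotated vector answers, and add these answers to $\mathcal V$. Function values are determined by the unrotated points, so they expose nothing further.

Every unrotated point or direction therefore lies in the span of the earlier unrotated answers and of at most $2N$ independent Gaussian vectors.

Let $G\subset\mathbb R^m$ be spanned by all the rows of these $2N$ Gaussian vectors. The squared norm of the projection of $\mathsf e$ on $G$ has expectation at most $2NT(1+\dim\mathbb Y)/m$. For large $m$, this norm is thus at most $1/8$ with probability at least $9/10$.

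On that event, all the Gaussian vectors lie in $\mathcal L_1$. By Lemma 10 and induction, the $r$-th unrotated point and direction lie in $\mathcal L_r$. In particular, the output has $\|h\|>c_0$. By Fubini's theorem, for some fixed $U$ this happens with probability at least $9/10$ over the seed.

It remains to rescale. Put $\alpha=2\eta/c_0$ and $R=C_1\sqrt{\eta/\rho}$. Replace $h_i$ and $W$ by
$$
\alpha\,h_i(\cdot/R)\qquad\text{and}\qquad\tfrac12(v_{\min}+v_{\max})\,\alpha R\,W(\cdot/R).
$$
The spectrum of $B$ now lies in $[v_{\min},v_{\max}]$, and A3 holds if the constant $C_1$ is large enough. The Lipschitz constants of $\nabla W$ and of the $h_i$ are at most $C\sqrt{n\rho\eta}\,K^\nu$. The initial gap is at most $CT\eta^{3/2}\rho^{-1/2}$.

Thus A1 and A2 hold with $K=\lfloor(c\mathsf X)^{1/\nu}\rfloor$ and $T=\lfloor c\mathsf T\rfloor$. With probability at least $9/10$, the output has $\|h\|^2>4\epsilon$. Finally,
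$$
N\ge nTK/200\ge c\,n\mathsf T\mathsf X^{1/\nu}.\qquad∎
$$
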